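# A Classification of the Best Attainable Planning Error in Finite Nonhomogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can the long run error be when a planner can forecast only $T$ periods ahead? We answer this question for nonhomogeneous Markov Decision Processes with finitely many states and decisions, whose transition laws vary arbitrarily within a compact family and whose costs vary arbitrarily in $[0,1]$. The least worst case error in average cost, over all procedures, can behave in only four ways as $T$ grows. It is eventually zero, it decays geometrically, it is of exact order $1/T$, or it stays bounded away from zero. Two coefficients of ergodicity determine the case, and they are computable when the family is finite and rational. One modified rolling horizon procedure, which need not know the family, attains the best rate (in the geometric case, the best exponent). As an application we take the three station vehicle deployment problem of Alden and Smith, with demand of the order of the fleet size and varying from day to day. The horizon needed for a fixed daily error grows linearly with the number of vehicles.

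---

The data of a nonhomogeneous problem are never known in full, so each decision must rest on a finite forecast. Two kinds of hypothesis have been used to show that little is lost in this way. The first is ergodicity (Hopp, Bean, and Smith [1987]). Alden and Smith [1987] bounded the average cost error of the standard rolling horizon procedure by the $T^{th}$ power of a Doeblin coefficient. Zhang, Nakahira, and Qu [2025] obtain geometric decay under a multistep overlap condition, and show by example that without it every algorithm can fail.

The second hypothesis is reachability, used by Wachs, Schochetman, and Smith [2011] to establish average optimality. Here the standard procedure can fail at arbitrarily long horizons (Müller and Grüne [2016]). The *full roll* of Bean, Birge, and Smith [1987], which commits to an entire $T$ period plan, may then do better. Variants of it have error $O(1/T)$ for certain convex problems (Lin, Liu, Wierman, and Andrew [2012]). These results give sufficient conditions for particular procedures. They do not say, for a given system, what the best procedure can achieve.

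We determine this for finite systems with a compact family of transition laws and arbitrary bounded costs. The answer contains two gaps. If the worst case error can be made to vanish at all as $T$ grows, then the full roll achieves $O(1/T)$. If it can be made $o(1/T)$, then the standard procedure achieves geometric decay. Rates such as $T^{-1/2}$, $T^{-2}$, and $e^{-\sqrt T}$ therefore never occur. We assume no ergodicity, no communication, and no ability to restart the system. In form, the result resembles the classification of partial monitoring games by Bartók et al. [2014].

Section 1 establishes the first gap. Section 2 establishes the second and states the classification. In Section 3, we take up the suspicion of Alden and Smith that larger fleets need longer horizons.

## 1 Planning Procedures and the Recovery Coefficient

### 1.1 The Markov Decision Process

Let $S=\{1,\dots,n\}$ be the set of states and $D$ a finite set of decisions. A *law* $P$ specifies a distribution $P_i(a)$ of the next state for each state $i$ and decision $a$. We fix a nonempty compact family $\mathcal P$ of laws. An *instance* consists of an initial state $i_1$ and, for each period $k\ge1$, a law $P^k\in\mathcal P$ and costs $C^k_i(a)\in[0,1]$. The state in period $k$ is denoted $X_k$.

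A *$T$-procedure* chooses its decision in period $k$, possibly at random, from the observed history and the exact data of periods $1$ through $k+T-1$. It may know $\mathcal P$. Let $\hat C_N$ be its expected cost over the first $N$ periods, and let $C_N^*$ be the minimum expected cost over those periods. Its *error* on the instance is

$$\limsup_{N\to\infty}\ (\hat C_N-C^*_N)/N .$$

We study $e_T$, the infimum over $T$-procedures of the supremum of the error over instances.

A *policy* $x\in D^S$ determines a transition matrix $P(x)$. A *word* is a finite sequence of laws $w=P^1\cdots P^m$. For a *substrategy* $x=(x^1,\dots,x^m)$, put $P_w(x)=P^1(x^1)\cdots P^m(x^m)$. For a column vector $v$, put

$$L_wv=\min_x P_w(x)v,\qquad U_wv=\max_x P_w(x)v=-L_w(-v).$$

By dynamic programming, one substrategy attains the minimum in all components, and $L_{uw}=L_uL_w$. Let $V(k,l)$ be the vector of minimum expected costs over periods $k$ through $l$, with $V(k,k-1)=0$. For row vectors we use the norm $\|z\|=\frac12\sum_j|z_j|$, and $\delta_i$ is the unit mass at $i$.

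### 1.2 The Rolling Algorithms

Each of our algorithms selects from the data an *end date* $l_k$ with $k\le l_k\le k+T-1$. In period $k$ it implements an optimal first policy for periods $k$ through $l_k$. The standard procedure has $l_k=k+T-1$, and the full roll has $l_k=T\lceil k/T\rceil$.

Let $u=P^1\cdots P^{k-1}$. The *price* of a vector $v$ in period $k$ is

$$\pi_k(v)=(U_uv-L_uv)_{i_1}.$$

This is the largest difference that earlier decisions can make to $E\,v(X_k)$. The next lemma adapts the extension cost argument of Alden and Smith.

**Lemma 1.1** *For any such end dates,*

$$\hat C_N-C_N^*\le T+\sum_{k=2}^N\pi_k\big(V(k,l_k)-V(k,l_{k-1})\big).$$

*Proof:* See Appendix. ∎

This suggests moving the end date only when the move is cheap or unavoidable.

**Guarded Rolling Algorithm**

1. Set $k=1$ and $l_1=T$.
2. Implement an optimal first policy for periods $k$ through $l_k$, and increase $k$ by one.
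3. If $l_{k-1}=k-1$, or if $\pi_k\big(V(k,k+T-1)-V(k,l_{k-1})\big)\le 1/T$, then *roll* by setting $l_k=k+T-1$. Otherwise set $l_k=l_{k-1}$. Return to step 2.

### 1.3 When Finite Forecasts Suffice

A *deviation* is a vector $\delta_i(P_u(x)-P_u(x'))$, where $i$ is a state, $u$ is a word, and $x,x'$ are substrategies. Let $W$ be the linear span of all deviations. Its elements have zero sum, and $WP_w(y)\subseteq W$ for all $w$ and $y$. The seminorm

$$|v|=\max\{zv:\ z\in W,\ \|z\|\le1\}$$

measures the part of $v$ that decisions can affect. It satisfies $\pi_k(v)\le|v|\le\max_iv_i-\min_iv_i$.

Put $H=3^n$. The *recovery coefficient* of the family is

$$\gamma=\max\{|L_wv|:\ w\text{ has length }H,\ v\in[0,1]^n\}\le1 .$$

It measures how much of the effect of earlier decisions can remain after $H$ periods spent trying to undo them.

**Lemma 1.2**

*(a) $|L_wv|\le|v|$ for every word $w$, and $|L_wv|\le\gamma|v|$ if $w$ has length $H$.*

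*(b) If $\gamma<1$, then $|V(k,l)|\le\Delta\equiv H/(1-\gamma)$ for all $k,l$ in every instance.*

*(c) If $\gamma=1$, then $L_rg=g$ and $|g|>0$ for some nonempty word $r$ and some $g\in[0,1]^n$.*

*Proof:* See Appendix. ∎

**Theorem 1.3** *If $\gamma<1$, the full roll has error at most $\Delta/T$, and the guarded algorithm has error at most $(1+\Delta)/T$. If $\gamma=1$, there is an $\epsilon_0>0$ such that $e_T\ge\epsilon_0$ for all $T$.*

*Proof:* Let $\gamma<1$. The full roll pays a price of at most $\Delta$ once every $T$ periods. In the guarded algorithm, the rolls forced by $l_{k-1}=k-1$ are at least $T$ periods apart and have price at most $\Delta$. All its other rolls have price at most $1/T$. Lemma 1.1 gives both bounds.

Let $\gamma=1$, and take $r$ and $g$ from Lemma 1.2(c). Since $|g|>0$, some deviation satisfies

$$\delta_i(P_u(x)-P_u(x'))g=2\epsilon_0>0 .$$

Use the initial state $i$ and the laws $urrr\cdots$. Put $g_k=g$ at the start of each copy of $r$, and define the remaining $g_k\in[0,1]^n$ so that $g_k=L_{P^k}g_{k+1}$ for all $k$.

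Under every strategy, $m_k=E\,g_k(X_k)$ is nondecreasing. The strategy that always attains the minimum keeps $m_k$ equal to $m=g_1(i)$. Since $m\le\delta_iP_u(x')g$, a strategy that begins with $x$ has $m_k\ge m+2\epsilon_0$ once $u$ has ended.

Run a given procedure with state costs $1-g_k$. If its $m_k$ never exceeds $m+\epsilon_0$, its error is at least $\epsilon_0$. Otherwise fix $k$ with $m_k>m+\epsilon_0$, and change the costs to $g_l$ in all periods $l\ge k+T$. The procedure cannot see the change before period $k$, so $m_k$ is unaffected. It then pays more than $m+\epsilon_0$ in every late period, while another strategy pays $m$. ∎

The second assertion also holds for procedures that inspect any finite, adaptively chosen number of periods before each decision. One postpones the change until the probability that it is inspected before period $k$ is less than $m_k-m-\epsilon_0$. Thus, in this worst case sense, variable horizons cannot succeed where fixed horizons fail.

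## 2 The Rates That Uncertainty Makes Possible

We now ask when the order $1/T$ can be improved. Classical coefficients of ergodicity are too coarse to decide this. They count differences between states that no decision can create, and they count decisions that cannot be faced repeatedly.

### 2.1 A Coefficient of Ergodicity for Recurring Decisions

For $B\subseteq S$, let $Bw$ be the set of states that can be reached from $B$ at the end of the word $w$, with positive probability under some substrategy.

A nonempty set $Q$ is a *cell* if for all $j,i\in Q$ some word $u$, possibly empty, has $Qu\subseteq Q$ and $i\in\{j\}u$. A pair $(Q,B)$ is a *node* if $Q$ is a cell, $B$ is nonempty, and $Bq\subseteq Q$ for some nonempty *return word* $q$. Let $W(Q,B)$ be the span of the deviations $\delta_i(P_u(x)-P_u(x'))$ with $i\in Q$ and $Qu=B$.

For $T\ge0$, define

$$\beta_T=\max\|zP_w(y)\| .$$

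The maximum is over nodes $(Q,B)$, vectors $z\in W(Q,B)$ with $\|z\|\le1$, words $w$ of length $T$ for which $(Q,Bw)$ is a node, and substrategies $y$. It is attained, because $Bw\subseteq Bw'$ for all $w'$ near $w$, so the permitted words form a closed set.

Every prefix of a permitted word is permitted, and $W(Q,B)P_w(y)\subseteq W(Q,Bw)$. Hence $\beta_{T+T'}\le\beta_T\beta_{T'}\le1$, and the limit

$$\rho=\lim_{T\to\infty}\beta_T^{1/T}=\inf_{T\ge1}\beta_T^{1/T}$$

exists. It is a constrained form of the joint spectral radius of Rota and Strang [1960]. We call $\beta=\beta_{4^n}$ the *memory coefficient*.

**Lemma 2.1** *If $\beta=1$, then $\beta_T=1$ for all $T$. If $0<\beta<1$, then $0<\rho<1$. If $\beta=0$, then $\beta_T=0$ for $T\ge4^n$.*

*Proof:* See Appendix. ∎

The pigeonhole arguments in Lemmas 1.2(c) and 2.1 are of the kind used for matrix products by Wolfowitz [1963] and Lagarias and Wang [1995].

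The next lemma explains why only nodes matter. Let $\bar P$ be the average of $P(x)$ over all policies $x$, and let $\bar P_w$ be the corresponding product for a word $w$. Call a pair $(i,w)$ *recurrent* if $i$ lies in a cell $Q$ for which $(Q,Qw)$ is a node.

**Lemma 2.2** *Let $P^1,P^2,\dots\in\mathcal P$, and let the distributions $\mu_k$ satisfy $\mu_{k+1}=\mu_k\bar P^k$. Let $f$ be continuous on $S\times\mathcal P^m$ and at most $b$ on recurrent pairs. Then*

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\sum_i\mu_k(i)\,f(i,P^k\cdots P^{k+m-1})\le b .$$

*Proof:* See Appendix. ∎

### 2.2 Upper and Lower Error Bounds

**Theorem 2.3** *If $\gamma<1$, the standard procedure has error at most $\beta_{T-1}$, and the guarded algorithm has error at most $\Delta T\beta_{T-1}$.*

*Proof:* Put $d_k=V(k,k+T-1)-V(k,k+T-2)$ and $p_k=\pi_k(d_k)$. We show that

$$\limsup_{N\to\infty}\frac1N\sum_{k=2}^Np_k\le\beta_{T-1}. \tag{1}$$

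By Lemma 1.1, this proves the first assertion.

Let $w=P^k\cdots P^{k+T-2}$ and $g=V(k+T-1,k+T-1)\in[0,1]^n$. For $0\le s\le1$, let $\phi(s)$ be the optimal cost vector for periods $k$ through $k+T-2$ with terminal cost $sg$. The values of $s$ at which a given substrategy $y$ is optimal from every state form a closed interval, possibly empty. On that interval $\phi$ is affine with slope $P_w(y)g$. Finitely many such intervals cover $[0,1]$. Therefore $d_k=\phi(1)-\phi(0)$ is a convex combination of the vectors $P_w(y)g$. In particular, $|d_k|\le1$.

Fix $j\ge1$, let $k>jH$, and let $u$ consist of the $jH$ laws immediately preceding period $k$. By Lemma 1.2(a), both $|U_ud_k|$ and $|L_ud_k|$ are at most $\gamma^j$. Define $\mu_k$ as in Lemma 2.2, with $\mu_1=\delta_{i_1}$. Under any substrategy, the distribution of $X_{k-jH}$ differs from $\mu_{k-jH}$ by an average of deviations. It follows that

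$$p_k\le2\gamma^j+\mu_{k-jH}(U_ud_k-L_ud_k)\le2\gamma^j+\sum_i\mu_{k-jH}(i)f(i,uw),$$

where

$$f(i,uw)=\max_{x,x',y}\big\|\delta_i(P_u(x)-P_u(x'))P_w(y)\big\| .$$

The function $f$ is continuous. If $(i,uw)$ is recurrent with cell $Q$, then $(Q,Qu)$ and $(Q,Quw)$ are nodes, so $f(i,uw)\le\beta_{T-1}$. Apply Lemma 2.2 and let $j\to\infty$ to obtain (1).

For the guarded algorithm, count period 1 as a roll, and consider consecutive rolls in periods $k'<k$. If $k=k'+1$, the price paid in period $k$ is $p_{k'+1}$. Otherwise a roll was refused in period $k'+1$, so $p_{k'+1}>1/T$, while the price paid in period $k$ is at most $\Delta$. In either case the price paid is at most $\Delta Tp_{k'+1}$. Now use (1) and Lemma 1.1. ∎

**Theorem 2.4** *There is a constant $c>0$, depending only on $\mathcal P$, such that $e_T\ge c\,\beta_{T-1}/T$ for all $T$.*

*Proof:* For each node, fix a return word and a basis of $W(Q,B)$ chosen among its defining deviations. For each cell $Q$ and all $j,i\in Q$, fix a word $u_{ji}$ with $Qu_{ji}\subseteq Q$ and $i\in\{j\}u_{ji}$. These are finitely many choices. Hence there are positive constants $\ell$, $p$, and $K$, independent of $T$, with the following properties:

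- All the words involved have length at most $\ell$.
- $\bar P_{u_{ji}}(j,i)\ge p$.
- The coefficients of a unit vector in any of the bases have absolute sum at most $K$.

Suppose $\beta_{T-1}>0$, and let $(Q,B)$, $z$, $w$, $y$ attain it. Some basis element $z'=\delta_i(P_u(x)-P_u(x'))$ then has

$$b\equiv\|z'P_w(y)\|\ge\beta_{T-1}/K .$$

Choose $g\in\{0,1\}^n$ with $z'P_w(y)g=b$, and let $q$ be the return word of $(Q,Bw)$.

We build a random instance that starts at $i$ and consists of independent cycles. The laws of a cycle are $u_{ji}\,u\,w\,q$, with $j$ uniform in $Q$. Whatever decisions are made, each cycle begins in $Q$. During $w$, every decision other than the one prescribed by $y$ costs 1. In the first period of $q$, the state cost is $g$ or $1-g$ according to a fair coin. All other costs are zero.

A $T$-procedure cannot see the coin until $u$ has ended, so its state $X$ at that moment is independent of the coin. From there it is optimal to follow $y$, since doing so costs at most 1 and any departure costs at least 1. The expected cost of the cycle is therefore at least the average of $(P_w(y)g)_X$ and $1-(P_w(y)g)_X$, which is $1/2$.

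Compare this with the following strategy, which knows the instance. It randomizes uniformly during $u_{ji}$ and $q$, and follows $y$ during $w$. During $u$ it uses $x'$ if it starts $u$ at $i$ and the coming cost is $g$. Otherwise it uses $x$. It starts $u$ at $i$ with probability at least $p/n$, independently of the coin. Its expected cost in the cycle is $(1-b)/2$ on that event and $1/2$ otherwise.

Let $N_s\le s(T+3\ell)$ be the last period of cycle $s$. Since $\hat C_N-C_N^*\ge0$, we obtain

$$E\left[\frac{\hat C_{N_s}-C^*_{N_s}}{N_s}\right]\ge\frac{pb}{2n(T+3\ell)} .$$

The ratios are bounded, so by Fatou's lemma their upper limit satisfies the same inequality in expectation. Some instance therefore has at least this error. Take $c=p/(2nK(1+3\ell))$. ∎

### 2.3 The Classification

**Theorem 2.5** *Let $\mathcal P$ be a compact family of laws on finitely many states and decisions, with arbitrary costs in $[0,1]$. Exactly one of the following holds.*

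| Case | Coefficients | Least worst case error |
|---|---|---|
| I | $\gamma<1,\ \beta=0$ | $e_T=0$ for $T>4^n$ |
| II | $\gamma<1,\ 0<\beta<1$ | $e_T^{1/T}\to\rho$, with $0<\rho<1$ |
| III | $\gamma<1,\ \beta=1$ | $c/T\le e_T\le\Delta/T$ for all $T$ |
| IV | $\gamma=1$ | $e_T\ge\epsilon_0>0$ for all $T$ |

*The worst case error of the guarded algorithm is zero for $T>4^n$ in Case I, is $\rho^{T+o(T)}$ in Case II, and is at most $(1+\Delta)/T$ in Case III. If $\mathcal P$ is finite and its entries are rational, the case can be determined by a finite computation.*

*Proof:* The bounds follow from Lemma 2.1 and Theorems 1.3, 2.3, and 2.4. It remains to compute $\beta$ and $\gamma$.

The maps $B\mapsto Bw$ form a finite monoid, from which the cells and nodes can be listed. For a cell $Q$ and each set $B$, consider the span of the pairs $(\delta_iP_u(x),\delta_iP_u(x'))$ with $i\in Q$ and $Qu=B$. These spans are found by appending one law at a time until no dimension increases. Taking differences gives $W(Q,B)$, and $W$ is found in the same way.

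The unit balls of these spaces are rational polytopes, so $\beta$ is a maximum over finitely many vertices, words, and substrategies. For $\gamma$, fix a word $w$, a substrategy $x$, and a vertex $z$ of the unit ball of $W$. Maximizing $zP_w(x)v$ over those $v\in[0,1]^n$ for which $x$ attains $L_wv$ is a linear program, and $\gamma$ is the largest of these finitely many values. ∎

**Corollary 2.6** *Under the assumptions of Theorem 2.5, if $\inf_Te_T=0$, then the full roll has error $O(1/T)$. If $\inf_TTe_T=0$, then the error of the standard procedure decays at least geometrically.*

*Proof:* The first hypothesis excludes Case IV, and the second excludes Cases III and IV. Apply Theorems 1.3 and 2.3. ∎

All four cases occur with two states. Let the decision name the desired next state, which is reached with probability $(1+\theta)/2$. Then $\gamma=0$ and $\beta_T=\theta^T$ for $T\ge1$. This gives Case I for $\theta=0$, Case II for $0<\theta<1$, and Case III for $\theta=1$. If $\theta>0$ and we add to the family a law that freezes the state, we obtain Case IV.

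The Doeblin decomposition used by Alden and Smith writes each $P(x)$ as $\theta\tilde P(x)+(1-\theta)\tilde L$. Here $\theta<1$, both matrices are stochastic, and $\tilde L$ has equal rows and does not depend on $x$. The decomposition implies $\gamma<1$ and $\rho\le\theta$, so it places the family in Case I or II. It is not necessary for geometric decay. Adjoining the day of the week to the state in the example above destroys all overlap between different days, yet leaves $\gamma$ and $\rho$ unchanged.

## 3 An Application to Large Fleets

The constants in Theorem 2.5 depend on the family, and in a large system geometric decay may set in very late. We examine two fleet models. In each, $e_T(M)$ denotes the least worst case error for a fleet of size $M$, over the instances of that model.

### 3.1 Identical Units with a Common Cost

Let $P$ be a law whose entries are all positive. Suppose that in some state $s$, two decisions have different transition probabilities. Its Doeblin coefficient is $\theta=1-\sum_j\min_{i,a}P_{ij}(a)<1$.

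The planner observes $M$ units and makes a decision for each. The units then move independently according to $P$. The cost in period $k$ is $F^k(m)$, where $m$ is the empirical distribution of the pairs (state, decision). We allow any functions $F^k$ with values in $[0,1]$ that are Lipschitz with constant 1 for the norm $\|\cdot\|$.

The fleet has Doeblin coefficient at most $1-(1-\theta)^M$, so for fixed $M$ the error decays geometrically. This bound is useful only at horizons exponential in $M$. The next theorem shows that such a delay is unavoidable, however noisy the individual unit may be.

**Theorem 3.1** *For all $M$ and $T$, $e_T(M)\le1/((1-\theta)T)$. There is a $c>0$, depending only on $P$, such that $e_T(M)\ge c/T$ for all large $M$ and all $T\le e^{cM}$.*

*Proof:* Let the distance between two configurations be the fraction of units whose states differ. Under the same decisions, the period costs differ by at most this distance. The moves can be coupled unit by unit so that the expected distance is multiplied by at most $\theta$. By induction, $V(k,l)$ is Lipschitz with constant $1/(1-\theta)$. Lemma 1.1, applied to the full roll, gives the upper bound.

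For the lower bound, take policies $x^0$ and $x^1$ that differ only at $s$, where they use the two given decisions. Their stationary distributions $\nu^0$ and $\nu^1$ differ, since each gives positive mass to $s$. Write $\|\nu^0-\nu^1\|=5\eta$. Let $m^0$ and $m^1$ be the corresponding distributions of (state, decision), and put

$$f_j(m)=\min\{\eta,\ (\|m-m^j\|-\eta)^+\},\qquad j=0,1.$$

Given $m$, the next empirical state distribution has mean $\Phi(m)=\sum_{i,a}m_{ia}P_i(a)$, and

$$\|\Phi(m)-\nu^j\|\le\theta\|m-m^j\|.$$

Call a period *regular* if that distribution falls within $(1-\theta)\eta/2$ of its mean. By Hoeffding's inequality, a period is irregular with conditional probability at most $2^ne^{-c_1M}$, where $c_1>0$.

Choose $\ell$ with $\theta^\ell\le\eta/2$, and form a random instance from independent cycles. A cycle has $\ell$ periods of zero cost, then $T$ *middle* periods of cost $\min(f_0,f_1)$, and then one period of cost $f_J$, where $J$ is a fair coin. Under any strategy, a cycle contains an irregular period with probability at most $\zeta=(T+\ell+1)2^ne^{-c_1M}$.

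Suppose all periods of a cycle are regular. A strategy that uses $x^J$ throughout has $\|m-m^J\|\le\theta^\ell+\eta/2\le\eta$ after the first $\ell$ periods, and so pays nothing. Its expected cost per cycle is thus at most $(T+1)\eta\zeta$.

Now suppose a procedure pays less than $\eta$ in a cycle of regular periods. Then $m$ is within $2\eta$ of $m^0$ or $m^1$ in every middle period, and within $2\eta$ of $m^J$ in the last period. It cannot pass from one of these neighborhoods to the other in one step. Indeed, if $\|m-m^j\|\le2\eta$, the next state distribution is within $2\eta$ of $\nu^j$, and hence at least $3\eta$ from $\nu^{1-j}$. So $m$ was already within $2\eta$ of $m^J$ in the first middle period. A $T$-procedure has not seen $J$ by then, so this event has probability at most $1/2$.

The procedure therefore pays at least $\eta(1/2-\zeta)$ per cycle in expectation. If $T\le e^{c_1M/3}$ and $M$ is large, the two costs differ by at least $\eta/4$ per cycle. Fatou's lemma, used as in Theorem 2.4, gives $e_T(M)\ge\eta/(4(T+\ell+1))$. ∎

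### 3.2 Vehicle Deployment

We turn to the model of Alden and Smith, whose costs are fixed and linear. There are $M$ vehicles and three stations. Each day the planner may move empty vehicles at a cost of $C=100$ dollars each. Independent Poisson numbers of loads then arrive at the stations. Each vehicle carries one load if one is available, and excess loads are lost. A loaded vehicle earns $R=400$ dollars and goes, independently of the others, to either of the other two stations with probability $1/2$.

In place of their weekly pattern, we let the arrival rates vary arbitrarily by station and day within $[M/20,\,2M]$.

**Theorem 3.2** *In this model $e_T(M)\le CM/T$ for all $M$ and $T$. There is a $c>0$ such that*

$$e_T(M)\ge\frac{CM}{25\,T}\qquad\text{whenever }T\le cM .$$

*Proof:* Any assignment can be reached from any state at a cost of at most $CM$. The components of $V(k,l)$ thus differ by at most $CM$. Lemma 1.1 holds for any bounded costs, with a different additive constant, and so the full roll gives the upper bound.

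For the lower bound, put $\lambda=M/20$. Days $1,T+1,2T+1,\dots$ are *surge days*. On the $j^{th}$ of these, one station $Z_j$ has rate $\lambda$ and the other two have rate $2M$. A fair coin chooses $Z_{j+1}$ from the two stations other than $Z_j$. All other days are *quiet*, with rate $\lambda$ everywhere. Cycle $j$ consists of the $j^{th}$ surge day and the $T-1$ quiet days that follow.

Add $RM$ to the cost of each surge day and $3\lambda R$ to that of each quiet day. This changes no error. In expectation, the cost is now $C$ per empty move, $R$ per idle vehicle on a surge day, and $R$ per lost load on a quiet day.

*The cost of a $T$-procedure.* In cycle $j$, define the following expected values:

- $y_j$, the number of vehicles at $Z_j$ before the moves of the surge day;
- $s_j\le\lambda$, the number of loads carried from $Z_j$ on that day;
- $I_j$, the number of idle vehicles on that day;
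- $m_j$ and $m_j'$, the numbers of empty moves on the surge day and on the quiet days;
- $G_j$, the number of loads lost on the quiet days.

Each vehicle at $Z_j$ is moved, is loaded there, or is idle. Hence

$$y_j\le m_j+s_j+I_j .$$

After the surge day, the expected number at $Z_j$ is at most $I_j+(M-I_j-s_j)/2$. The procedure has not yet seen $Z_{j+1}$, so the expected number there is at least $(M+s_j-I_j)/4$. On a quiet day the expected flows would balance if no load were lost, and each lost load lowers the expected number at a given station by at most $1/2$. Hence

$$y_{j+1}\ge(M+s_j-I_j)/4-m_j'-G_j/2 .$$

Summing the two inequalities over $J$ cycles, we find

$$\sum_{j=1}^J\Big(m_j+m'_j+\tfrac54I_j+\tfrac12G_j\Big)\ge J\,\frac{M-3\lambda}{4}-M .$$

Since $R\ge5C/4$, the long run expected cost per cycle is at least $C(M-3\lambda)/4$.

*A fractional plan that knows the instance.* Start with $M/3$ vehicles at each station, and let all flows equal their means. Let $O_j$ be the station other than $Z_j$ and $Z_{j+1}$, and let $o_j$ be the number of vehicles there before surge day $j$. On that day, leave $\lambda$ vehicles at $Z_j$ and move the rest of those at $Z_j$ to $Z_{j+1}$. Every vehicle is then loaded. Afterwards the stations $Z_j$, $O_j$, and $Z_{j+1}$ hold

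$$\frac{M-\lambda}2,\qquad\frac{M-o_j}2,\qquad\frac{\lambda+o_j}2$$

vehicles, and the quiet days change nothing.

Thus $o_{j+1}$ equals the first or the second of these numbers according to a new fair coin. By induction $M/4\le o_j\le M/2$, and every station holds at least $M/8$ vehicles between surges. Moreover $E\,o_{j+1}=(2M-\lambda-E\,o_j)/4$, so $E\,o_j\to(2M-\lambda)/5$. The plan makes $(o_j-\lambda)/2$ moves on surge day $j+1$. Its long run expected cost per cycle is therefore $C(M-3\lambda)/5$.

*Following the plan in the actual system.* On each surge day, use an integer assignment within 1 of the planned assignment at every station. On a quiet day, make no move unless some station holds fewer than $2\lambda=M/10$ vehicles. In that case, restore the planned numbers to within 1. We may assume that $M$ is large, since $1\le T\le cM$.

Let $d$ be the actual state minus the planned state. After a surge day $E\|d\|_2^2=O(M)$, because the numbers of idle vehicles and the routing fluctuations have second moments $O(M)$. In particular, the idle vehicles cost $O(\sqrt M)$ in expectation.

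On a quiet day, each station holds at least $2\lambda$ vehicles once the moves are made. If $Y$ is Poisson with mean $\lambda$, the expected number of loads lost there is at most

$$E(Y-2\lambda)^+\le E(Y-\lambda)^2/(4\lambda)=1/4 .$$

The change in $d$ caused by that day's loads thus has conditional mean $O(1)$ and conditional second moment $O(M)$. Since $\|d\|_2\le2M$, it raises $E\|d\|_2^2$ by $O(M)$. Each restoration lowers $\|d\|_2^2$ by at least $(M/40)^2-3$.

It follows that a cycle has $O(T/M)$ restorations in expectation, each costing at most $CM$. It also follows that $E\|d\|_2=O(\sqrt{MT})$ at the end of the cycle, which bounds the extra moves on the next surge day. The actual expected cost per cycle therefore exceeds the planned cost by $O(\sqrt{MT}+T)$. For $T\le cM$ with $c$ small, this excess is at most $CM/400$.

In the long run the procedure loses at least

$$\frac{C(M-3\lambda)}{20}-\frac{CM}{400}=\frac{CM}{25}$$

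per cycle. Fatou's lemma completes the proof. ∎

The horizon needed for an error of $\epsilon$ dollars a day thus lies between $\min\{cM,\,CM/(25\epsilon)\}$ and $\lceil CM/\epsilon\rceil$. In this sense the suspicion of Alden and Smith is correct for every procedure, and the growth is linear. For a fixed error per vehicle, however, the horizon stays bounded. Their tolerance of 13.50 dollars a day for five vehicles is 2.70 dollars per vehicle, and a full roll of 38 days meets it for a fleet of any size.

## References

1. Alden, J. M. and R. L. Smith [1987], "Rolling Horizon Procedures in Nonhomogeneous Markov Decision Processes," manuscript. Published in Operations Research, Vol. 40, 1992, pp. S183–S194.
2. Bartók, G., D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári [2014], "Partial Monitoring: Classification, Regret Bounds, and Algorithms," Mathematics of Operations Research, Vol. 39, pp. 967–997.
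3. Bean, J., J. Birge, and R. L. Smith [1987], "Aggregation in Dynamic Programming," Operations Research, Vol. 35, pp. 215–220.
4. Hopp, W., J. Bean, and R. L. Smith [1987], "A New Optimality Criterion for Nonhomogeneous Markov Decision Processes," Operations Research, Vol. 35, pp. 875–883.
5. Lagarias, J. and Y. Wang [1995], "The Finiteness Conjecture for the Generalized Spectral Radius of a Set of Matrices," Linear Algebra and Its Applications, Vol. 214, pp. 17–42.
6. Lin, M., Z. Liu, A. Wierman, and L. Andrew [2012], "Online Algorithms for Geographical Load Balancing," Proceedings of the International Green Computing Conference.
7. Müller, M. and L. Grüne [2016], "Economic Model Predictive Control without Terminal Constraints for Optimal Periodic Behavior," Automatica, Vol. 70, pp. 128–139.
8. Petersen, K. [1983], Ergodic Theory, Cambridge University Press.
9. Radjavi, H. and P. Rosenthal [2000], Simultaneous Triangularization, Springer.
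10. Rota, G.-C. and G. Strang [1960], "A Note on the Joint Spectral Radius," Indagationes Mathematicae, Vol. 22, pp. 379–381.
11. Wachs, A., I. Schochetman, and R. L. Smith [2011], "Average Optimality in Nonhomogeneous Infinite Horizon Markov Decision Processes," Mathematics of Operations Research, Vol. 36, pp. 147–164.
12. Wolfowitz, J. [1963], "Products of Indecomposable, Aperiodic, Stochastic Matrices," Proceedings of the American Mathematical Society, Vol. 14, pp. 733–737.
13. Zhang, Z., Y. Nakahira, and G. Qu [2025], "Predictive Control and Regret Analysis of Non-Stationary MDP with Look-ahead Information," Transactions on Machine Learning Research; arXiv:2409.08434.

## Appendix

**Lemma 1.1** *The excess cost over $N$ periods is at most $T$ plus the prices of the changes of end date.*

*Proof:* Under any strategy, the expected cost in period $k$ is at least

$$E\,V(k,l_k)(X_k)-E\,V(k+1,l_k)(X_{k+1}),$$

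with equality for the algorithm. The sum of these quantities over $k\le N$ is

$$V(1,l_1)(i_1)+\sum_{k=2}^NE\big[V(k,l_k)-V(k,l_{k-1})\big](X_k)-E\,V(N+1,l_N)(X_{N+1}).$$

Compare this sum for the algorithm and for a strategy that is optimal over $N$ periods. The first term is the same for both. The $k^{th}$ summands differ by at most the stated price. The last expectation lies in $[0,T]$. ∎

**Lemma 1.2** *(a) $L_w$ does not increase $|\cdot|$, and multiplies it by at most $\gamma$ when $w$ has length $H$. (b) If $\gamma<1$, then $|V(k,l)|\le\Delta$. (c) If $\gamma=1$, then $L_rg=g$ and $|g|>0$ for some nonempty $r$ and some $g\in[0,1]^n$.*

*Proof:* (a) The functional $z\mapsto zv$ on $W$ has norm $|v|/2$ with respect to $\sum_j|z_j|$. By the Hahn–Banach theorem, it is represented by a vector with entries in $[-|v|/2,\,|v|/2]$. Since $W$ annihilates constants, we can write $v=h+v'$, where $Wh=0$ and $v'\in[0,|v|]^n$.

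The vector $P_w(x)h$ does not depend on $x$, because deviations annihilate $h$. It is itself annihilated by $W$, because $WP_w(x)\subseteq W$. Hence $|L_wv|=|L_wv'|$. Since $L_wv'\in[0,|v|]^n$, this is at most $|v|$. If $w$ has length $H$, it is at most $\gamma|v|$ by positive homogeneity.

(b) For a subproblem of at most $H$ periods, $|V(k,l)|\le H$. For a longer one, let $w$ be its first $H$ laws. The vector $V(k,l)-L_wV(k+H,l)$ has entries in $[0,H]$. Therefore

$$|V(k,l)|\le H+\gamma\,|V(k+H,l)|,$$

and the claim follows by induction.

(c) Let $w=P^1\cdots P^H$ and $v_H\in[0,1]^n$ attain $\gamma=1$, and put $v_{k-1}=L_{P^k}v_k$. By (a), $|v_k|=1$ for $k=0,\dots,H$. There are only $3^n$ ordered pairs of disjoint sets of states. So for some $k<l$, the vectors $v_k$ and $v_l$ equal 0 on the same set $A$ and equal 1 on the same set $B$.

Let $r=P^{k+1}\cdots P^l$, so that $v_k=L_rv_l$. Under $r$, some substrategy leads surely from $A$ into $A$, and every substrategy leads surely from $B$ into $B$. Let $f$ be the indicator of $S\setminus A$. Then $L_rf\le f$, so the iterates $L_r^jf$ decrease to a fixed point $g$ of $L_r$. This vector equals 0 on $A$ and 1 on $B$.

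Choose $z\in W$ with $\|z\|\le1$ and $zv_k=1$. Its positive part must have mass one and lie on $B$, and its negative part must lie on $A$. Thus $zg=1$. ∎

**Lemma 2.1** *If $\beta=1$, all $\beta_T$ equal 1. If $0<\beta<1$, then $0<\rho<1$. If $\beta=0$, then $\beta_T=0$ for $T\ge4^n$.*

*Proof:* Submultiplicativity gives the last assertion. It also shows that $\beta_T$ is nonincreasing and that $\beta<1$ implies $\rho<1$.

Suppose $\beta=1$. Along a maximizing word we obtain nodes $(Q,B_k)$ and vectors $z_k\in W(Q,B_k)$ of norm one, for $k=0,\dots,4^n$. Each $z_k$ vanishes outside $B_k$. Label each state according to whether it lies outside $B_k$, or lies in $B_k$ with $z_k$ negative, zero, or positive. Two indices $k<l$ carry the same labels. Let $r$ and $y$ be the word and the substrategy between them.

No norm is lost from $k$ to $l$, so the images of the positive and negative parts of $z_k$ have disjoint supports. These supports are then the positive and negative sets of $z_l$, which are those of $z_k$. Thus $P_r(y)$ maps each of the two sets into itself. Also $B_kr=B_k$. Repeating $r$ and $y$ shows that $\beta_T=1$ for arbitrarily large $T$, and hence for all $T$.

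It remains to show that $\rho=0$ implies $\beta=0$. Fix a cell $Q$, and form the direct sum of the spaces $W(Q,B)$ over all its nodes, normed by the sum of the norms. Its dimension is at most $n2^n\le4^n$. A law $P$ and a policy $y$ act linearly on this space. They send $z$ in summand $B$ to $zP(y)$ in summand $BP$ if $(Q,BP)$ is a node, and to zero otherwise.

A product of $T$ such maps has norm at most $\beta_T$. If $\rho=0$, every product has spectral radius zero and is nilpotent. Levitzki's theorem (Radjavi and Rosenthal [2000]) states that a semigroup of nilpotent linear maps on a finite dimensional space is strictly triangular in a common basis. Every product of $4^n$ of our maps therefore vanishes. Since $Q$ was arbitrary, $\beta=0$. ∎

**Lemma 2.2** *If $f$ is continuous and at most $b$ on recurrent pairs, then its upper long run average under the distributions $\mu_k$ is at most $b$.*

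*Proof:* The sequence $(\mu_k,P^k)_{k\ge1}$ is a point of a compact metrizable product space. Consider the empirical measure of its first $N$ shifts. Pass to a subsequence along which the upper limit is attained and these measures converge weakly. The limit is the distribution of a stationary process, which we again denote by $(\mu_k,P^k)$.

The relation $\mu_{k+1}=\mu_k\bar P^k$ defines a closed set, so it holds almost surely. By continuity, the upper limit equals

$$E\sum_i\mu_1(i)f(i,P^1\cdots P^m).$$

It suffices to show that, almost surely, $(i,P^1\cdots P^m)$ is recurrent whenever $\mu_1(i)>0$.

Let $G$ be a set that is the support of $\mu_1$ with positive probability, and condition on this event. By Poincaré's recurrence theorem, the support equals $G$ at infinitely many times $1=\tau_0<\tau_1<\cdots$. Let $u_s=P^{\tau_s}\cdots P^{\tau_{s+1}-1}$. The first return map preserves the conditional measure (Petersen [1983]), so the pairs $(\mu_{\tau_s},u_s)$ form a stationary sequence. For $j,l\in G$, put

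$$F_{jl}=E\big[\mu_1(j)\,\bar P_{u_0}(j,l)\big].$$

Row $j$ of $F$ sums to $E\,\mu_1(j)$. Column $j$ sums to $E\,\mu_{\tau_1}(j)$, which is the same number. Thus $F$ is a circulation, and every arc of the directed graph $\{(j,l):F_{jl}>0\}$ lies on a cycle. In particular, no arc joins two different strongly connected components.

Since $\mu_{\tau_s}$ is positive on $G$, almost surely $\bar P_{u_s}(j,l)=0$ whenever $F_{jl}=0$. Also $Gu_s=G$. So, almost surely, every $u_s$ maps each component $Q$ into itself. For an arc $(j,l)$ of $Q$, we have $l\in\{j\}u_0$ with positive probability. Hence some word leads from $j$ to $l$ and maps $Q$ into itself. Concatenating such words shows that $Q$ is a cell.

Finally, $P^1\cdots P^m$ is a proper prefix of $u_0u_1\cdots u_m$, which maps $Q$ into $Q$. So $(Q,QP^1\cdots P^m)$ is a node. Every $i\in G$ lies in some component $Q$, and the lemma follows. ∎
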